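# Worst-case rates of expected improvement with an estimated scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement minimizes an unknown function using a Gaussian-process model, whose variance is usually estimated from the data. Bull (2011) showed that the maximum likelihood estimate can prevent convergence. He proposed a larger estimate, under which each function in the reproducing-kernel Hilbert space (RKHS) is minimized at a polynomial rate. We ask what this estimate guarantees uniformly over a ball of the RKHS.

For kernels of finite smoothness, the worst-case loss after $n$ observations has exact order $(\log n)^{-1/2}$, whatever the smoothness and dimension. We also find the exact order for every regular rescaling of the estimate, and show that Bull's strategy converges on every continuous function.

For the Gaussian kernel on a box in dimension $d\ge2$, where a fixed prior beats every power of $n$, the worst-case loss is $n^{-1/(2d-2)}$ up to logarithms. With the maximum likelihood estimate and $d\ge3$, expected improvement can fail to converge on a function in the Gaussian RKHS.

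## 1 Introduction

Let $f$ be an unknown function on a compact set $X\subset\mathbb R^d$, which can be evaluated exactly but at great expense. After observing $z_i=f(x_i)$ at $n$ points of our choosing, we must report a point $x_n^*$, and we lose $f(x_n^*)-\min f$. Expected improvement (Jones et al., 1998) chooses the points by modelling $f$ as a Gaussian process, and observing wherever the best value is expected to fall the most.

With a fixed model, the method is well understood. For kernels of smoothness $\nu<\infty$, Vazquez and Bect (2010) proved convergence on the RKHS. Bull (2011) found the minimax rate $n^{-\nu/d}$ over its balls, and Vazquez and Petit (2026) showed that expected improvement attains this rate for every $\nu$.

A fixed model, however, requires us to know the scale of $f$. The usual remedy is to estimate the variance by maximum likelihood, as $\hat R_n^2/n$, where $\hat R_n$ is the RKHS norm of the centred posterior mean. Extending an example of Locatelli (1997), Bull showed that for $\nu<\infty$ the resulting strategy may never find the minimum. He proposed the estimate $\hat R_n^2$ instead, and recovered a polynomial rate for each fixed $f$. His constant depends on the ratio $\|f\|/\hat R_n$, which is unbounded, and he notes that the argument therefore gives no uniform result (Bull, 2011, §3.3).

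Does this strategy converge uniformly over an RKHS ball, and if so, how fast? We show that it does, but far more slowly than with a fixed prior. We treat the whole family of estimates $c_n\hat R_n^2$; Table 1 gives the main cases.

| Variance | Smoothness $\nu<\infty$ | Gaussian kernel, $d\ge2$ |
|---|---|---|
| fixed | $n^{-\nu/d}$ (Vazquez and Petit) | faster than any power of $n$ |
| $\hat R_n^2/n$ | no convergence (Bull) | no convergence if $d\ge3$; no polynomial rate if $d=2$ |
| $\hat R_n^2$ | $(\log n)^{-1/2}$ | $n^{-1/(2d-2)}$ |
| $n^a\hat R_n^2$, $a>0$ | $\max\{n^{-\nu/d},\,n^{-a/2}(\log n)^{-1/2}\}$ | $n^{-a/2-1/(2d-2)}$ |

*Table 1: Worst-case loss, under the conditions of Section 3. The last two rows are sharp up to constants for $\nu<\infty$, and up to logarithms for the Gaussian kernel.*

We know of no earlier uniform rate, upper or lower, for Bull's strategy. His uniform bounds with estimated parameters require a constant fraction of the points to be chosen at random. Yarotsky (2013) showed that expected improvement with a fixed Gaussian kernel can fail on a $C^\infty$ function, but that function lies outside the RKHS. Among other acquisition rules, Wang et al. (2026) study the worst case of Thompson sampling at a fixed scale, and Wang (2026) studies upper confidence bounds with estimated parameters. The logarithm in our first rate has an analogue for finitely many noisy arms, where expected improvement visits poor arms only logarithmically often (Ryzhov, 2016).

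We write $C$ and $\kappa$ for large and small positive constants, which may change from line to line. They may depend on $X$, the kernel and the strategy, but not on $n$, $f$ or the radius of the ball. We write $\|\cdot\|_\infty$ for the supremum norm on $X$, and $\Theta$ for equality up to constant factors.

Section 2 defines the strategies, Section 3 states the results, and Section 4 discusses what remains open. Proofs are in Appendix A.

## 2 Expected Improvement

Throughout, $X$ is compact with non-empty interior.

### 2.1 Gaussian Process Models

Let $K$ be a continuous positive-definite function with $K(0)=1$, and let $K_\theta$ be obtained by dividing the coordinates of its argument by length-scales $\theta\in\mathbb R_+^d$. We consider two cases.

- $K$ has *smoothness* $\nu\in(0,\infty)$ if its Fourier transform lies between two positive multiples of $(1+|\xi|^2)^{-\nu-d/2}$. This includes the Matérn kernels, and all kernels of finite smoothness in Bull (2011).
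- $K$ is *Gaussian* if $K(x)=e^{-|x|^2/2}$.

Let $\mathcal H=\mathcal H_\theta(X)$ be the RKHS, with norm $\|\cdot\|$ and kernel sections $k_x=K_\theta(\cdot-x)$. We model $f$ as a Gaussian process with covariance $\sigma^2K_\theta$, and a flat prior on its constant mean. The relevant measure of size on $\mathbb R+\mathcal H$ is then the seminorm
$$[g]=\inf\{\|g-\mu\|:\mu\in\mathbb R,\ g-\mu\in\mathcal H\},$$
which satisfies $|g(x)-g(y)|\le2[g]$.

Given $n$ observations, $f(x)$ has posterior mean $\hat f_n(x)$ and variance $\sigma^2s_n^2(x)$. We use the standard variational description of these quantities (see Bull, 2011, Lemma 6). The mean is the interpolant of least seminorm,
$$\hat R_n:=[\hat f_n]=\min\{[g]:g(x_i)=z_i,\ i\le n\},\tag{1}$$
and
$$s_n(x)=\operatorname{dist}\big(k_x,\operatorname{aff}\{k_{x_1},\dots,k_{x_n}\}\big)=\max\{h(x):[h]\le1,\ h(x_i)=0,\ i\le n\},\tag{2}$$
where aff denotes the affine hull. Every $g\in\mathbb R+\mathcal H$ interpolating the data satisfies
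$$|g(x)-\hat f_n(x)|\le[g]\,s_n(x).\tag{3}$$

### 2.2 Strategies with Estimated Scale

Let $z_n^*=\min_{i\le n}z_i$, and set $\rho(y,s)=\mathbb E(y+sN)^+$ for a standard normal $N$. The expected improvement at $x$ is $\rho(z_n^*-\hat f_n(x),\sigma s_n(x))$. Taking $\sigma^2=c_n\hat R_n^2$ and dividing by $\hat R_n$ gives the criterion
$$J_n(x)=\rho\big(u_n(x),\sqrt{c_n}\,s_n(x)\big),\qquad u_n=\frac{z_n^*-\hat f_n}{\hat R_n}.\tag{4}$$

If all observations are equal, then $\hat R_n=0$ and the expected improvement vanishes everywhere. We then set $u_n=0$, so that (4) selects a point of largest variance. Bull allows any rule which is dense on constant functions, but a uniform rate requires us to fix one.

Call a positive sequence $c=(c_n)$ *regular* if $c_m=\Theta(c_n)$ uniformly for $n\le m\le2n$.

**Definition 1.** For regular $c$, an $EI(c)$ strategy:

1. chooses distinct points $x_1,\dots,x_k$ independently of $f$;
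2. for $n\ge k$, chooses $x_{n+1}$ to maximize (4), computed with any estimated length-scales $\hat\theta_n$ between fixed bounds $\theta^L,\theta^U\in\mathbb R^d_+$; and
3. unless stated otherwise, reports a design point $x_n^*$ of least observed value.

It is *deterministic* if the initial points are fixed, and ties are broken by a fixed rule depending only on the set of tied points.

Maximum likelihood corresponds to $c_n=1/n$, and Bull's strategy $EI(\tilde\pi)$ to $c_n=1$.

## 3 Convergence Rates

Fix $\theta$ and $R>0$. The worst-case loss of a strategy is
$$L_n=\sup_{\|f\|\le R}\mathbb E_f\big[f(x_n^*)-\min f\big].$$

The criterion (4) is unchanged when the data are multiplied by a small positive constant. Any pattern of observations can therefore be produced using a negligible part of the norm, leaving the rest to hide a minimum. The worst case is thus governed by
$$S_n=\max_Xs_n,$$
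and we must find how slowly this can decay on arbitrary data.

### 3.1 Finite Smoothness

Define
$$\lambda_n=\max\{1,\log(n^{2\nu/d}/c_n)\},\qquad r_n=\min\big\{1,\max\{n^{-\nu/d},(c_n\lambda_n)^{-1/2}\}\big\},\qquad\bar r_n=\min_{m\le n}r_m.$$

**Theorem 1.** *Let $\nu<\infty$, and consider any $EI(c)$ strategy. If $c$ is unbounded, let it report a minimizer of $\hat f_n$. Then*
$$L_n=\Theta(R\,\bar r_n).$$
*In particular, Bull's strategy has $L_n=\Theta(R/\sqrt{\log n})$. The lower bound holds for any reporting rule, and any treatment of constant data.*

The functions in the lower bound consist of a plain, a hill, and a narrow well sunk into the hill. After $n$ steps, some point of the plain still offers an expected improvement polynomial in $1/n$. A point on the hill with standard deviation $s$ offers at most about $e^{-\kappa/(c_ns^2)}$. When $c_n=1$, the hill is therefore explored only until $s$ is of order $(\log n)^{-1/2}$. A well of width $\delta$ can then be missed for $\exp(\kappa\delta^{-2\nu})$ steps, although a grid of $O(\delta^{-d})$ points would find it.

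Among the powers $c_n=n^a$, the minimax rate is attained exactly when $a\ge2\nu/d$.

The upper bound on $S_n$ makes no assumption on $f$, so it also applies outside the RKHS.

**Corollary 1.** *Let $\nu<\infty$. For every function $f:X\to\mathbb R$, the design points of an $EI(c)$ strategy have mesh norm*
$$\sup_{x\in X}\min_{i\le n}|x-x_i|\le C\bar r_n^{1/\nu}.$$
*If $c_n\log n$ is unbounded, then $z_n^*\to\min f$ for every continuous $f$. If it is bounded, then $L_n\not\to0$.*

This locates the threshold for uniform convergence, which lies between Bull's negative result for $c_n=o(1/\log n)$ and his positive one for $c_n=1$.

### 3.2 The Gaussian Kernel

For the Gaussian kernel, the RKHS consists of analytic functions. There are no plains or hidden wells, and observations in one region are informative about all the others. A fixed prior has loss $O(e^{-\kappa n^{1/d}})$, and we might hope that estimating the scale would now be harmless. It is not.

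**Theorem 2.** *Let $K$ be Gaussian, and $X$ a product of $d\ge2$ intervals. Consider a deterministic $EI(c)$ strategy with $\hat\theta_n=\theta$ and $c_n=n^a$, and set*
$$\gamma=\frac a2+\frac1{2(d-1)}.$$
*If $\gamma>0$, then for all large $n$,*
$$n^{-\gamma}(\log n)^{-C}\le L_n/R\le Cn^{-\gamma}(\log n)^3.$$
*In particular, Bull's estimate gives the rate $n^{-1/(2d-2)}$, up to logarithms.*

The dimension $d-1$ enters the two bounds for different reasons. In the lower bound, a face of the box plays the part of the plain. If $f$ is constant on that face and rises away from it, almost all observations fall exactly on the face. They then reveal nothing about functions which vanish there.

The upper bound shows that no data can do worse. If $S_n$ is large, the design lies in the zero set of an entire function which is not too small. Such a set has only as many degrees of freedom as a $(d-1)$-dimensional box, up to logarithms. The expected improvement on it is soon exhausted, and the strategy must move elsewhere.

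The condition $d\ge2$ is necessary. On an interval, any $n$ distinct points give $S_n\le C^n/\sqrt{n!}$, by the remainder formula for polynomial interpolation.

### 3.3 Maximum Likelihood

Bull's theorem on the failure of maximum likelihood assumes $\nu<\infty$, and its proof uses compactly supported perturbations. The construction on a face allows us to treat the Gaussian kernel.

**Theorem 3.** *Take the setting of Theorem 2.*

1. *If $\gamma<0$, there is $f\in\mathcal H_\theta(X)$ with $\inf_nf(x_n)>\min f$.*
2. *If $\gamma<0$ and the initial design has small enough mesh norm, the same holds with estimated length-scales, for some $f\in\mathcal H_{\theta^U}(X)$.*
3. *If $\gamma=0$, then $\limsup_nL_n\log n>0$.*

Maximum likelihood has $a=-1$. It can therefore fail in every dimension $d\ge3$, on a function belonging to the RKHS of each model it fits. When $d=2$, it has no polynomial worst-case rate.

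## 4 Conclusions

Bull's estimate gives uniform convergence, and for finite smoothness it gives convergence on all continuous functions. Its worst-case rate, however, is logarithmic where a fixed prior's is polynomial, and polynomial where a fixed prior's is faster than any power.

This gives a new reason for the $\varepsilon$-greedy strategies of Bull (2011, §3.4). Their random observations were introduced to improve the rate for $\nu>1$, and with a fixed prior they are now known to be unnecessary. With the estimate $\hat R_n^2$, Theorem 1 shows that they cannot be dropped, for any $\nu<\infty$, without losing the polynomial rate.

Some questions remain for the Gaussian kernel. We have not determined the logarithmic factor in Theorem 2, or whether maximum likelihood always converges when $d=2$. Our lower bounds for this kernel use a flat face of $X$, and functions depending on the initial design. They apply to each realization of a random design, but do not bound the loss averaged over it.

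## Appendix A. Proofs

The quantities $\hat f_n$, $\hat R_n$ and $s_n$ are computed with $\hat\theta_n$. When $\nu<\infty$, the norms for the permitted length-scales are uniformly equivalent to the norm for $\theta$. By (1) and (2), changing the length-scales then changes $\hat R_n$ and $s_n$ by bounded factors. For the Gaussian kernel, $\hat\theta_n=\theta$ except in part 2 of Theorem 3. In both cases $S_n\le2$, and $S_n\le CS_m$ for $m\le n$.

### A.1 General Bounds

Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions, and set $\tau(v)=v\Phi(v)+\varphi(v)$. For $s>0$, the function $\rho(y,s)=s\tau(y/s)$ has partial derivatives $\Phi(y/s)$ and $\varphi(y/s)$, so it increases in both arguments. From its definition,
$$y^+\le\rho(y,s)\le y^++s,\qquad\rho(y,s)\ge s\varphi(0)-|y|.\tag{5}$$
We also have
$$\frac{\Phi(v)}{\varphi(v)}=\int_0^\infty e^{vt-t^2/2}\,dt,\qquad\frac{\tau(v)}{\varphi(v)}=\int_0^\infty te^{vt-t^2/2}\,dt.$$
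Restricting these integrals to $[0,1/T]$ gives
$$\frac{\Phi(v)}{\varphi(v)}\ge\frac1{5T},\qquad\frac{\tau(v)}{\varphi(v)}\ge\frac1{10T^2}\qquad(T\ge1,\ v\ge-T).\tag{6}$$
Together with $\tau(-T)\le\varphi(T)$, this yields
$$\kappa e^{-T^2}\le\tau(-T)\le e^{-T^2/2}\qquad(T\ge0).\tag{7}$$

For $Z\subseteq X$, define the widths
$$w_j(Z)=\inf_{\dim W\le j}\ \sup_{y\in Z}\operatorname{dist}(k_y,W),\qquad\bar w_m(Z)=\prod_{j=0}^{m-1}w_j(Z)^{1/m},$$
where $W$ ranges over subspaces of $\mathcal H_\theta(\mathbb R^d)$. Thus $w_j(Z)\le w$ if some $j$ continuous linear conditions on $g$ force $\sup_Z|g|\le w\|g\|$.

For $\nu<\infty$, we may require $g$ to vanish on a grid in a cube containing $X$; a grid of spacing $\delta$ gives $\|g\|_\infty\le C\delta^\nu\|g\|$ (Wu and Schaback, 1993). For the Gaussian kernel, we may require the Taylor coefficients of order below $i$ to vanish; by (13) below, this gives $\|g\|_\infty\le Ce^{-i}\|g\|$. Hence
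$$\bar w_m(X)\le Cm^{-\nu/d}\quad(\nu<\infty),\qquad\bar w_m(X)\le Ce^{-\kappa m^{1/d}}\quad(\text{Gaussian}).\tag{8}$$

The first lemma is a form of a known bound from greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Vazquez and Petit (2026) use such bounds for fixed priors.

**Lemma 1.** *For any $y_0,\dots,y_{2m}\in Z$, some $i\ge1$ satisfies*
$$\operatorname{dist}\big(k_{y_i},\operatorname{aff}\{k_{y_0},\dots,k_{y_{i-1}}\}\big)\le5\bar w_m(Z).$$

*Proof.* The product of the $2m$ squared distances is the determinant of the Gram matrix of the vectors $k_{y_i}-k_{y_0}$. Its eigenvalues $\Lambda_1\ge\dots\ge\Lambda_{2m}$ satisfy $\sum_{i>j}\Lambda_i\le8mw_j^2$, so
$$\Lambda_{2j+2}\le\Lambda_{2j+1}\le8mw_j^2/(j+1).$$
As $m^m/m!\le e^m$, the determinant is at most $(8e)^{2m}\bar w_m^{4m}$. Finally, $\sqrt{8e}<5$. ∎

Applying the lemma to a subsequence of the design, we obtain for $0<t\le1$,
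$$\#\{m:s_m(x_{m+1})\ge t\}\le\begin{cases}Ct^{-d/\nu},&\nu<\infty,\\ C(1+\log(1/t))^d,&\text{Gaussian}.\end{cases}\tag{9}$$
This also gives the fixed-prior rate quoted in Section 3.2. Indeed, by Lemma 8 of Bull (2011), at each step with $s_m(x_{m+1})\le t$, the loss under a fixed prior either is $O(t)$ or falls by a constant factor.

Set $E_n=\max_XJ_n=J_n(x_{n+1})$. We next show that $E_n$ is sometimes small, whatever the data. Since $\hat R_n$ may grow arbitrarily fast, we cannot sum the improvements over time. We instead find two consecutive points which were both well predicted before either was observed.

**Lemma 2.** *Let $n\ge C$, let the observations be arbitrary, and suppose $x_1,\dots,x_n\in Z$. Then some $m\in[n/2,n)$ satisfies*
$$E_m\le C(1+\sqrt{c_n})\,\bar w_{\lfloor n/10\rfloor}(Z).$$

*Proof.* For each even $i\in[n/2,n-2]$, select whichever of $x_{i+1}$ and $x_{i+2}$ has the larger value of $s_i$. This gives at least $2\lfloor n/10\rfloor+1$ points, and those selected for indices below $i$ are among $x_1,\dots,x_i$. By Lemma 1, there is an $i$ with
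$$s_i(x_{i+1}),\ s_i(x_{i+2})\le\eta:=C\bar w_{\lfloor n/10\rfloor}(Z).$$
Since $x_{i+1}$ maximizes $J_i$, (5) gives
$$u_i(x_{i+2})\le u_i(x_{i+1})^++\sqrt{c_i}\,\eta.$$

The function $\hat f_{i+1}$ interpolates the first $i$ observations. By (1) and (3), $\hat R_i\le C\hat R_{i+1}$, and $|\hat f_{i+1}-\hat f_i|\le C\hat R_{i+1}\eta$ at both points. Multiplying the last display by $\hat R_i$, we obtain
$$z_i^*-\hat f_{i+1}(x_{i+2})\le(z_i^*-z_{i+1})^++C(1+\sqrt{c_n})\hat R_{i+1}\eta.$$
This includes the case $\hat R_i=0$, as then $\hat f_i\equiv z_i^*$.

Now $z_i^*-(z_i^*-z_{i+1})^+=z_{i+1}^*$, so $u_{i+1}(x_{i+2})\le C(1+\sqrt{c_n})\eta$; this bound is trivial if $\hat R_{i+1}=0$. Also $s_{i+1}(x_{i+2})\le C\eta$. By (5), we may take $m=i+1$. ∎

The estimated scale ensures that $|u_m|\le2$ everywhere. A small value of $E_m$ therefore bounds the variance on all of $X$.

**Lemma 3.** *For arbitrary observations,*
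$$\sqrt{c_m}\,S_m\le3(E_m+2),\tag{10}$$
*and if $E_m\le1/2$,*
$$S_m\le C\big(c_m\log(1/E_m)\big)^{-1/2}.\tag{11}$$
*If $\|f\|\le R$ and $m\le n$, then*
$$z_n^*-\min f\le CR(E_m+S_m),\tag{12}$$
*while a minimizer of $\hat f_n$ has loss at most $CRS_n$.*

*Proof.* Set $t=\sqrt{c_m}S_m$. Since $u_m\ge-2$, we have $E_m\ge\rho(-2,t)$, and (10) follows from (5). If $E_m\le1/2$ then $t\le8$, so by (7),
$$E_m\ge\kappa te^{-4/t^2}\ge e^{-C/t^2}.$$
This proves (11).

Let $x^*$ minimize $f$. By (5), $z_m^*-\hat f_m(x^*)\le\hat R_mE_m$, and (12) follows from (1) and (3). A minimizer of $\hat f_n$ has loss at most $2\|f-\hat f_n\|_\infty$, which (3) bounds as claimed. ∎

### A.2 Finite Smoothness

By scaling, a smooth bump of radius $\delta\le1$ and norm at most 1 may have height $\kappa\delta^\nu$ (Bull, 2011, proof of Theorem 1). Any fixed cube in $X$ thus contains $2M$ such bumps, with disjoint supports and height $\kappa M^{-\nu/d}$. In particular, by (2), the maximum of $s_m$ over that cube is at least $\kappa m^{-\nu/d}$.

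*Proof of Theorem 1.* We first show that $S_n\le Cr_n$ for arbitrary observations. We may assume $n$ is large and $r_n<1$, so that $c_n\lambda_n>1$. Write $\epsilon=n^{-\nu/d}$. By Lemma 2 and (8), some $m\in[n/2,n)$ has
$$E_m\le C(1+\sqrt{c_n})\epsilon\le C\sqrt{c_n\lambda_n}\,\epsilon.$$
Fix a large constant $A$.

- If $\lambda_n\le A$, then $c_n^{-1/2}\le e^{A/2}\epsilon$, and (10) gives $S_m\le C\epsilon$.
- If $\lambda_n>A$, then $\sqrt{c_n}\,\epsilon=e^{-\lambda_n/2}$. Thus $E_m\le e^{-\lambda_n/4}$, and (11) gives $S_m\le C(c_n\lambda_n)^{-1/2}$.

Hence $S_n\le CS_m\le Cr_n$. If $c$ is bounded, we also have $E_m\le C\epsilon\le Cr_n$. Applying these bounds at a time attaining $\bar r_n$, we obtain $S_n\le C\bar r_n$, and the upper bound on $L_n$ follows from Lemma 3.

For the lower bound, take disjoint closed cubes $U',V\subset X$, labelled so that $\mathbb P(x_1\notin U')\ge1/2$. Let $f_0$ be smooth, with values in $[0,1]$, supported in $U'$, and equal to 1 on a smaller cube $U$. Let $B$ bound $[f_0]$ over all permitted length-scales. Run the strategy on $\eta f_0$, for any $\eta>0$, and work on the event $x_1\notin U'$. Then $z_m^*=0$ for all $m$.

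We claim there is a $\delta>0$, independent of $\eta$, such that if $m\ge k$ and $U$ has been visited by time $m$, then
$$x_{m+1}\in U\implies s_m(x_{m+1})>\delta r_m.$$

At such a time, $\eta/2\le\hat R_m\le B\eta$. On $V$, (3) gives $u_m\ge-2Bs_m$. Writing now $\epsilon=m^{-\nu/d}$, we find from (7) that
$$E_m\ge\kappa_0\sqrt{c_m}\,\epsilon\,e^{-4B^2/c_m}$$
for a constant $\kappa_0>0$. Suppose $x_{m+1}\in U$ and $s=s_m(x_{m+1})\le\delta r_m$. For small $\delta$, (3) gives $u_m(x_{m+1})\le-1/(2B)$. Then $s>0$, since $E_m>0$, and
$$E_m\le\sqrt{c_m}\,s\exp\Big(-\frac1{8B^2c_ms^2}\Big).$$
If also $\delta\le1/(8B^2)$, the two bounds imply
$$\kappa_0\epsilon\le s\exp\Big(-\frac1{16B^2c_ms^2}\Big).$$
If $s\le\delta\epsilon$, the right side is at most $\delta\epsilon$. Otherwise $s\le\delta(c_m\lambda_m)^{-1/2}$, and for small $\delta$ the right side is at most $\delta c_m^{-1/2}e^{-\lambda_m/2}\le\delta\epsilon$. Taking $\delta<\kappa_0$ gives a contradiction, which proves the claim.

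By (9), at most $M=\lceil C\bar r_n^{-d/\nu}\rceil$ of the points $x_1,\dots,x_n,x_n^*$ lie in $U$, with $C$ independent of $\eta$. Choose $2M$ bumps $\psi_j$ with disjoint supports in $U$, norm at most $R/2$, and height $b=\kappa RM^{-\nu/d}$. Then fix
$$\eta=\min\{b/2,\ R/(2\|f_0\|)\}.$$
On our event, at least half the supports contain none of these points. Some fixed support $j$ is therefore missed with probability at least $1/4$.

Set $f=\eta f_0-\psi_j$, so that $\|f\|\le R$ and $\min f\le-b/2$. Whenever that support is missed, the runs on $f$ and $\eta f_0$ coincide, and $f(x_n^*)\ge0$. Thus $L_n\ge b/8\ge\kappa R\bar r_n$. ∎

*Proof of Corollary 1.* If some $x\in X$ is at distance at least $\delta$ from the design, with $\delta\le1$, a bump centred at $x$ shows that $S_n\ge\kappa\delta^\nu$. Since $S_n\le C\bar r_n$ for arbitrary observations, and $X$ is bounded, the bound on the mesh norm follows. From its definition, $\bar r_n\to0$ exactly when $c_n\log n$ is unbounded. This and Theorem 1 give the remaining statements. ∎

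### A.3 The Gaussian Kernel

After translating and rescaling, we may take $\theta=(1,\dots,1)$, with one vertex of $X$ at the origin. Let $G(x)=e^{-|x|^2/2}$. Then $\mathcal H$ consists of the functions
$$g=G\sum_\alpha a_\alpha x^\alpha,\qquad\|g\|^2=\sum_\alpha a_\alpha^2\,\alpha!<\infty\tag{13}$$
(Steinwart et al., 2006). These extend to entire functions on $\mathbb C^d$, bounded by $C\|g\|$ on each fixed bounded set. In particular, if $[g]\le1$, the first and second derivatives of $g$ on $X$ are bounded by $C$.

We also use two standard facts about a polynomial $p$ of degree at most $j$, where $j\ge1$. Its coefficients are at most $C^j\|p\|_\infty$, and it obeys Markov's inequality. Thus
$$\|pG\|\le(Cj)^j\|p\|_\infty,\qquad\|\nabla p\|_\infty\le Cj^2\|p\|_\infty.\tag{14}$$

For the upper bound, we estimate the widths of a zero set. We use Weierstrass polydiscs, following a method developed for counting rational points by Binyamini and Novikov (2017) and Binyamini (2019).

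Two classical facts are needed about the zero set $A$ of a non-zero entire function $h$ on $\mathbb C^d$ (see Lelong and Gruman, 1986). Here area means $(2d-2)$-dimensional measure, counted with multiplicity.

- By Jensen's formula, the area of $A\cap B(y,T)$ is at most $C_{d,T}\log\big(\sup_{B(y,2T)}|h|/|h(y)|\big)$.
- By Lelong's inequality, if $y\in A$, the area of $A\cap B(y,r)$ is at least $\kappa r^{2d-2}$.

**Lemma 4.** *Suppose $[h]\le1$ and $\|h\|_\infty\ge e^{-q}$, where $q\ge1$, and that $Z=\{x\in X:h(x)=0\}$ is non-empty. Then*
$$w_j(Z)\le C\exp\big(-\kappa(j/q^{3d-1})^{1/(d-1)}\big).$$

*Proof.* As $h$ has a zero in $X$, it is a constant of modulus at most 1 plus a function of norm at most 1. Its complex zero set $A$ therefore has area at most $Cq$ within distance 10 of $X$. For $r\le1$, Lelong's inequality shows that the part of $A$ within distance 5 of $X$ is covered by $Cqr^{2-2d}$ balls of radius $r$. So the points within distance 3 of $X$, and $2r$ of $A$, have volume at most $Cqr^2$.

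Fix $y\in X$, and draw $v\in\mathbb C^d$ uniformly from the shell $1\le|v|\le2$. For each $|\zeta|=1$, the point $y+\zeta v$ is within $2r$ of $A$ with probability at most $Cqr^2$. By a union bound over $C/r$ equally spaced values of $\zeta$, the circle $\{y+\zeta v:|\zeta|=1\}$ comes within $r$ of $A$ with probability at most $Cqr$. Take $r=\kappa/q$, and fix a $v$ for which it does not.

Write points of $\mathbb C^d$ as $y+\zeta v+\omega$, with $\omega\perp v$. For $|\omega|<r$, the function $h$ has no zeros on $|\zeta|=1$. It therefore has a constant number $N$ of zeros in $|\zeta|<1$. These are the roots of a monic polynomial $W(\zeta,\omega)$, whose coefficients are holomorphic in $\omega$. Projection onto $v^\perp$ does not increase area, so $Nr^{2d-2}\le Cq$, and $N\le Cq^{2d-1}$.

For $g\in\mathcal H$, consider the remainder on division by $W$,
$$\tilde g(\zeta,\omega)=\frac1{2\pi i}\oint_{|\zeta'|=3}g(\zeta',\omega)\,\frac{W(\zeta',\omega)-W(\zeta,\omega)}{W(\zeta',\omega)(\zeta'-\zeta)}\,d\zeta'.$$
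This is a polynomial in $\zeta$ of degree below $N$, is holomorphic in $\omega$, and equals $g$ where $W=0$. For $|\zeta|\le1$ we have $|W(\zeta,\omega)|\le2^N\le|W(\zeta',\omega)|$, so $|\tilde g|\le C\|g\|$.

Require the Taylor coefficients of $\tilde g$ in $\omega$ of order below $l$ to vanish. This imposes at most $2Nl^{d-1}$ continuous real linear conditions on $g$. By the Schwarz lemma, it forces $|g|\le C2^{-l}\|g\|$ on $Z\cap B(y,r/2)$. (If $N=0$, that set is empty.) Since $Cq^d$ such balls cover $X$, a total of $Cq^{3d-1}l^{d-1}$ conditions give the same bound on $Z$. ∎

Now let $c_n=n^a$, fix $B>0$, and suppose $S_n\ge n^{-B}$. By (2), the points $x_1,\dots,x_n$ lie in a set $Z$ as above, with $q=B\log n$. Since $(3d-1)/(d-1)\le5$, Lemmas 2 and 4 show that, for large $n$ and arbitrary observations,
$$S_n\ge n^{-B}\implies\log(1/E_m)\ge n^{1/(d-1)}(\log n)^{-6}\ \text{ for some }m\in[n/2,n).\tag{15}$$

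We turn to the construction for the lower bounds. Write $x=(t,\xi)$, where $t\in[0,b]$ is the first coordinate, and let primes denote derivatives in $t$. Let $F$ be the face $t=0$. Set $f_0=t\,p_0G$, where $p_0$ is a Taylor polynomial of $1/G$ of high enough degree that $f_0'\ge1/2$ on $X$. Then $f_0\in\mathcal H$ vanishes on $F$, and $f_0\ge t/2$. Finally, set
$$\ell_n=n^{1/(d-1)}\log2n.$$

The next lemma gives necessary conditions for the strategy to leave the face.

**Lemma 5.** *Run $EI(c)$ on $f_0$, with $c_n=n^a$. There is a $\delta>0$ such that the following hold whenever $n\ge k$ and $S_n\le\delta$.*

1. *$E_n\ge\kappa\sqrt{c_n}\,e^{-C/c_n}\max_Fs_n$.*
2. *If $x_{n+1}\notin F$, and $h$ attains the maximum in (2) at $x_{n+1}$, then*
$$\kappa(1+c_n\ell_n)^{-1/2}\le h'(x_{n+1})\le C\sqrt{S_n}.$$
3. *If $x_{n+1}\notin F$ and $z_n^*\le\delta$, then $s_n(x_{n+1})\ge(2n)^{-C}$.*

*Proof.* If $[g]\le1$ and $g$ vanishes on the design, then $\|g\|_\infty\le S_n$ and $\|g''\|_\infty\le C$. By Landau's inequality on an interval, $\|g'\|_\infty\le C\sqrt{S_n}$. This proves the upper bound in part 2. Applied to a multiple of $f_0-\hat f_n$, it also shows that $\hat f_n'\ge1/4$ when $\delta$ is small. Hence
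$$\kappa\le\hat R_n\le C,\qquad u_n'\le-\kappa,\qquad|u_n''|\le C.$$
On $F$ we have $f_0=0\le z_n^*$, so (3) gives $u_n\ge-Cs_n$. Part 1 follows from (7).

By counting dimensions, some non-zero polynomial $p(\xi)$ of degree at most $Cn^{1/(d-1)}$ vanishes at all $n$ design points. Using $pG$ in (2), and applying (14), we obtain $\max_Fs_n\ge e^{-C\ell_n}$. With $\sigma=\sqrt{c_n}$, part 1 then gives
$$E_n\ge\sigma e^{-C(\ell_n+1/c_n)}.$$
Since $J_n$ vanishes at the design points, $x_{n+1}$ is not one of them, and $h(x_{n+1})=s_n(x_{n+1})>0$. Set $v=u_n/(\sigma h)$ near $x_{n+1}$. At that point $E_n=\sigma h\tau(v)\le2\sigma\tau(v)$, so by (7),
$$v\ge-T,\qquad T:=C(\ell_n+1/c_n)^{1/2}\ge1.$$

As $h\le s_n$, with equality at $x_{n+1}$, the smooth function $\Psi=\rho(u_n,\sigma h)$ has a local maximum on $X$ at $x_{n+1}$. Its derivatives are
$$\Psi'=\Phi(v)u_n'+\varphi(v)\sigma h',\qquad\Psi''=\Phi(v)u_n''+\varphi(v)\sigma h''+\varphi(v)\frac{(u_n'-v\sigma h')^2}{\sigma h}.$$
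We evaluate everything below at $x_{n+1}$. Since $t>0$, we have $\Psi'\ge0$, and (6) gives
$$h'\ge\frac{\kappa\,\Phi(v)}{\sigma\varphi(v)}\ge\frac\kappa{\sigma T}.$$
This completes part 2.

For part 3, suppose first that $t=b$. Then $\hat f_n\ge b/2-C\delta$ and $z_n^*\le\delta$, so $u_n\le-\kappa$. As $v\ge-T$, we obtain $h\ge\kappa/(\sigma T)$.

If instead $0<t<b$, then $\Psi'=0$ and $\Psi''\le0$. The first condition gives
$$\frac{\Phi(v)}{\varphi(v)}\le C\sigma,\qquad u_n'-v\sigma h'=u_n'\,\frac{\tau(v)}{\varphi(v)}.$$
The second then gives $(\tau(v)/\varphi(v))^2\le C\sigma^2h$, and so $h\ge\kappa/(\sigma^2T^4)$ by (6). In both cases the claim follows, since $\sigma$ and $T$ grow at most polynomially in $n$. ∎

We next convert a large posterior variance into a large loss.

**Lemma 6.** *Run a deterministic $EI(c)$ strategy on $f_0$.*

1. *If $[g]\le1$ and $g$ vanishes at $x_1,\dots,x_n$, then $L_n\ge R\|g\|_\infty$. In particular, $L_n\ge RS_n$.*
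2. *If $S_n\not\to0$, there is $f\in\mathcal H$ on which the strategy has $\inf_nf(x_n)>\min f$.*
3. *If $S_n\to0$, infinitely many design points lie outside $F$.*

*Proof.* The design is unchanged by positive scaling of the data, or by adding a constant. For part 1, we may suppose $\max g=\|g\|_\infty$. Given $R'<R$ and a small $\eta>0$, set $f=\eta f_0-R'g$. This function produces the same first $n$ design points, is non-negative at them, and has
$$\min f\le\eta\|f_0\|_\infty-R'\|g\|_\infty.$$
After subtracting a constant, it has norm at most $R$. Let $\eta\to0$ and $R'\to R$.

If $S_n\not\to0$, then by Dini's theorem some $k_x$ lies outside the closed affine hull of the $k_{x_i}$. Its component orthogonal to that hull is constant on the design, and takes a different value at $x$. Subtracting this constant gives a non-zero $g$ vanishing on the whole design. The construction above then proves part 2.

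If only finitely many design points lie outside $F$, with first coordinates $t_i$, then $tG\prod_i(t-t_i)$ vanishes on the whole design. Thus $S_n\not\to0$, which proves part 3. ∎

To prove the lower bound in Theorem 2, we consider the last time before $n$ at which the strategy left the face. Lemma 5 gives a large function vanishing on the design at that time. We modify it to vanish on the whole face, so that later observations cannot detect it.

*Proof of Theorem 2.* For large $n$ and arbitrary observations, either $S_n<n^{-\gamma}$, or (15) and (11) apply. In both cases,
$$S_n\le Cn^{-\gamma}(\log n)^3.$$
By Lemma 2 and (8), some $m\in[n/2,n)$ has $E_m\le e^{-\kappa n^{1/d}}$. The upper bound now follows from (12).

For the lower bound, run the strategy on $f_0$. By the upper bound, $S_n\to0$ and $z_n^*\to0$, so Lemma 5 applies at all large times. Call $m$ a *departure* if $x_{m+1}\notin F$. There are infinitely many departures, by Lemma 6.

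*Step 1: the variance on the face is small.* At a large departure $m$, part 3 of Lemma 5 gives $S_m\ge m^{-C}$. Apply (15) at time $m$, and then part 1 of Lemma 5 at the resulting earlier time. Since $\gamma>0$, we have $-a<1/(d-1)$, so the factor $e^{C/c_m}$ is negligible. We obtain
$$\max_Fs_m\le\exp(-m^{1/d}).\tag{16}$$

*Step 2: the other points are few and separated.* Let $P=\{x_1,\dots,x_m\}\setminus F$. By part 3 of Lemma 5 and (9), $|P|\le C(\log m)^d$.

Each $s_i$ is 1-Lipschitz, as $\|k_x-k_y\|\le|x-y|$, and it vanishes at $x_1,\dots,x_i$. At a large departure $i$, part 3 of Lemma 5 and (16) therefore place $x_{i+1}$ at distance at least $i^{-C}$ from $F$ and from all earlier points. The remaining points of $P$ form a fixed finite set. So all points of $P$ are at distance at least $m^{-C}$ from $F$ and from each other.

For $y\in P$, with first coordinate $t_y$, define
$$Q_y(x)=\frac t{t_y}\prod_{y'\in P\setminus\{y\}}\frac{\langle x-y',y-y'\rangle}{|y-y'|^2}.$$
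This polynomial has degree $|P|$, equals 1 at $y$, and vanishes on the rest of $F\cup P$. By the separation bounds and (14),
$$\|Q_y\|_\infty,\ \|Q_yG\|\le\exp\big(C(\log m)^{d+1}\big).\tag{17}$$

*Step 3: a function vanishing on the face.* Given a large $n$, let $m<n$ be the last departure; note that $m\to\infty$ with $n$. Let $h$ attain (2) at $x_{m+1}$, at time $m$. By Lemma 5,
$$h'(x_{m+1})\ge\kappa m^{-\gamma}(\log m)^{-1/2}.$$
Write $h=\mu+g$, with $|\mu|\le1$ and $\|g\|\le1$. The Taylor coefficients of both $g/G$ and $1/G$ are at most $1/\sqrt{\alpha!}$ in modulus, so those of $h/G$ are at most $2/\sqrt{\alpha!}$.

Let $p$ be the Taylor polynomial of $h/G$ of degree $j=\lceil(\log m)^{d+2}\rceil$. Then
$$\|pG\|\le Cj^{d/2},\qquad\|p-h/G\|_{C^1(X)}\le e^{-j}.$$
By Markov's inequality, $\|p\|_\infty\ge m^{-\gamma}(\log m)^{-C}$. Since $h$ vanishes on $P$, and $|h|\le s_m$, (16) gives $|p|\le Ce^{-j}$ on $F\cup P$. Define
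$$p_1=p-p(0,\xi),\qquad p_2=p_1-\sum_{y\in P}p_1(y)Q_y,\qquad p_3=(t-t_{m+1})\,p_2,$$
where $t_{m+1}$ is the first coordinate of $x_{m+1}$.

Passing to $p_1$ deletes monomials, so it does not increase the norm (13), and it changes values by at most $Ce^{-j}$. By (17), passing to $p_2$ changes both the values and the norm by at most $e^{-j/2}$. Thus $p_2$ has degree at most $j$, vanishes on $F\cup P$, and satisfies
$$\|p_2G\|\le Cj^{d/2},\qquad\|p_2\|_\infty\ge m^{-\gamma}(\log m)^{-C}.$$
By (13), $\|p_3G\|\le C\sqrt j\,\|p_2G\|$. By the mean value theorem and Markov's inequality,
$$\|p_2\|_\infty\le\|p_3'\|_\infty\le Cj^2\|p_3\|_\infty.$$

The function $p_3G$ vanishes on $F\cup P\cup\{x_{m+1}\}$, and hence at $x_1,\dots,x_n$. Lemma 6 now gives
$$L_n/R\ge\frac{\|p_3G\|_\infty}{\|p_3G\|}\ge m^{-\gamma}(\log m)^{-C}\ge n^{-\gamma}(\log n)^{-C}.\qquad∎$$

### A.4 Maximum Likelihood

*Proof of Theorem 3.* Run the strategy on $f_0$. If $S_n\not\to0$, parts 1 and 3 follow from Lemma 6. Suppose instead that $S_n\to0$. There are then infinitely many departures, and at each large one, part 2 of Lemma 5 gives
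$$S_n\ge\frac\kappa{1+c_n\ell_n}=\frac\kappa{1+n^{2\gamma}\log2n}.\tag{18}$$
If $\gamma<0$, the right side is bounded below. This contradicts $S_n\to0$, and proves part 1. If $\gamma=0$, part 3 follows from (18) and the bound $L_n\ge RS_n$.

For part 2, rescale so that $\theta^U=(1,\dots,1)$. Lemma 4 of Bull (2011) gives
$$[g]_{\theta^L}\le C[g]_{\hat\theta_n}\le C[g]_{\theta^U}.$$
The first inequality bounds the derivatives of functions of unit seminorm, uniformly in $\hat\theta_n$. The second bounds the seminorms of $f_0$ and of the functions $pG$. The proof of parts 1 and 2 of Lemma 5 therefore applies unchanged, with constants independent of the initial design. So (18) holds at every departure $n\ge k$ with $S_n\le\delta$.

For $n\ge k$, however, $S_n$ is at most a constant times the mesh norm of the initial design. If that mesh norm is small enough and $\gamma<0$, then $S_n\le\delta$ and (18) fails. Every point after the initial design thus lies on $F$.

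Let $t_1,\dots,t_k$ be the first coordinates of the initial points, and set
$$f=f_0-A\,tG\prod_{i=1}^k(t-t_i)^2\in\mathcal H_{\theta^U}(X).$$
This function agrees with $f_0$ on $F$ and on the initial design, so it produces the same observations. They are all non-negative, while $\min f<0$ for large $A$. ∎
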